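# RAPIDLY CONVERGENT GRADIENT-ONLY METHODS FOR DEGENERATE CONVEX MINIMIZERS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzalinejad's Steffensen-based method uses $n+1$ gradients per iteration and converges quadratically when the Hessian at the solution is nonsingular. In this paper, nonsingularity is replaced by convexity and growth of some finite order $M$ at the minimizer. Two local methods are analyzed in exact arithmetic. Both follow a start-up of at most $nM+1$ gradients that does not need to know $M$. For $C^\infty$ functions and almost every choice of an auxiliary vector, the first method has any prescribed Q-order $K$ with at most $n+\gamma(M)K$ gradients per iteration, where $\gamma(M)$ does not depend on $n$. For fixed $M$ and $n\to\infty$, this gives efficiency $(1-o(1))\ln n/n$, which is that of the Shamanskii and sequential secant methods at nonsingular solutions. The second method requires $f\in C^{M+1}$ and uses at most $32n+1$ gradients per iteration, however large $M$ is. It has Q-order at least $5/2$ in function values and gradient norms.

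**Mathematics Subject Classification.** 65K05, 90C25, 90C53.

**Keywords.** Unconstrained optimization, Steffensen's method, singular Hessian, order of convergence, efficiency.

## 1. Introduction

This paper deals with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

when the gradient $g=\nabla f$ can be evaluated but the Hessian $H$ cannot. Method A of Afzalinejad [1] is the iteration

$$x^{(k+1)}=x^{(k)}-L_{k+1}^{-1}g(x^{(k)}). \tag{1.2}$$

The columns of $L_{k+1}$ are forward differences of $g$, whose increments are the components of $-L_k^{-1}g(x^{(k)})$. An iteration costs $n+1$ gradients. Theorem 2.1 of [1] gives local quadratic convergence to a stationary point $x^*$ if $f\in C^3$, $H(x^*)$ is nonsingular, and the matrices $L_k^{-1}$ exist and are bounded.

Better rates are classical in the nonsingular case. Define the *efficiency* of a method as the logarithm of its order divided by the number of gradients per iteration. The theorem of [1] guarantees efficiency $\ln2/(n+1)$. Shamanskii's method, which reuses a difference matrix, has efficiency asymptotic to $\ln n/n$. So does the sequential secant method with points in general position [2, 15].

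Much less is available when $H(x^*)$ is singular, and (1.2) can then be merely linear (Section 4). Regularized Newton methods remain fast under error bounds [12, 14], but the linear error bound of [14] already fails for $f(x)=x^4$. Acceleration schemes cover special types of singularity [6, 10]. Gradient descent with adaptive steps is nearly linear under fourth-order growth [3, 4].

The closest general results are of two kinds. Tensor methods with derivatives up to order $p\ge M$ have order $p/(M-1)$ on functions that are uniformly convex of degree $M$ [5, 17]. For fixed $p$, recovering these derivatives takes on the order of $n^{p-1}$ gradients. Deflation restores quadratic convergence at isolated multiple zeros [8, 11, 13]. It uses Jacobians of auxiliary systems that contain higher derivatives, and its cost grows with the depth or multiplicity of the zero.

In this paper, the following assumption is made.

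**(H)** For some even $M\ge2$ and some $\alpha_0>0$, the function $f$ is convex and $C^{M+1}$ near $x^*$, and $f(x)-f(x^*)\ge\alpha_0\|x-x^*\|^M$ there.

For $M=2$, this is the assumption of [1] on $f$ at a minimizer. In general, $H(x^*)$ may have any rank and the growth may differ between directions. By the Łojasiewicz inequality, (H) holds at every isolated minimizer of a real-analytic convex function.

Two methods are proposed, called C and D to continue the lettering of [1].

- Method C applies to $f\in C^\infty$ and depends on an auxiliary vector. For almost every such vector, it has Q-order $K$ with at most $n+\gamma(M)K$ gradients per iteration (Theorem 2.7). Thus, for fixed $M$, degeneracy adds only a dimension-free number of gradients to one difference Hessian.
- Method D needs only (H). It has Q-order $5/2$ in function values and gradient norms with at most $32n+1$ gradients per iteration, for every $M$ (Theorem 2.10).

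To my knowledge, no bound of either form has been published. The results are local and assume exact arithmetic. Unlike the theorem of [1], they do not cover saddle points.

Several ingredients are borrowed. Lemma 2.1 is Schulz's normal form [16], proved here for finite smoothness. The directions are built by conjugate Gram–Schmidt elimination [9]. Method C combines a deflation, similar to the passage to a submanifold of maximal contact in singularity theory, with Shamanskii's reuse of a matrix and the differentiation of fixed-point iterations [7].

Section 2 presents the methods and their proofs. Section 3 contains practical remarks, Section 4 examines an example, and Section 5 concludes.

## 2. A class of methods for degenerate minimizers

Assumption (H) holds throughout this section. We take $f(x^*)=0$ and, except in Lemma 2.6, $x^*=0$. A method stops if the gradient vanishes at an iterate. Sections 2.2 and 2.3 both use Section 2.1 but are independent of each other.

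### 2.1. Orders of growth and the start-up

The *order* of a vector $v\ne0$ is the order of vanishing of $t\mapsto f(tv)$ at $0$. It is an even integer between $2$ and $M$. The set $V_m=\{v:f(tv)=O(|t|^m)\}$ is a subspace, because
$$0\le f(tv+tw)\le\tfrac12f(2tv)+\tfrac12f(2tw).$$
A basis $e_1,\dots,e_n$ with orders $m_1\le\dots\le m_n$ is *adapted* if $V_m=\operatorname{span}\{e_k:m_k\ge m\}$ for every $m$. Put $q=m_n$. In adapted coordinates, give $x^\alpha$ the *weight* $\sum_k\alpha_k/m_k$, and let $\Lambda_\lambda=\operatorname{diag}(\lambda^{1/m_k})$.

**Lemma 2.1.** *In adapted coordinates, $f$ has no Taylor monomial of weight less than one. Its monomials of weight one form a convex polynomial $Q$, positive away from $0$, and $\lambda^{-1}f(\Lambda_\lambda x)\to Q(x)$ locally uniformly as $\lambda\downarrow0$. Near $0$, $f(x)$ lies between two positive multiples of $\sum_k|x_k|^{m_k}$.*

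*Proof.* Convexity gives $f(x)\le n^{-1}\sum_kf(nx_ke_k)=O(\sum_k|x_k|^{m_k})$, so $\lambda^{-1}f(\Lambda_\lambda x)$ is bounded. Expand $f$ through degree $q$. The remainder at $\Lambda_\lambda x$ is $o(\lambda)$. Hence monomials of weight less than one are absent, and the limit is $Q$. This polynomial is convex and nonnegative.

The zero set of $Q$ is convex and algebraic and contains $0$, so it is a subspace. It is invariant under $\Lambda_\lambda$. If it were nonzero, it would contain a vector $v\ne0$ supported on coordinates with a single order $m$. Then $Q(v)=0$ would give $v\in V_{m+1}$, contrary to adaptedness. Uniform convergence on $\{\sum_k|x_k|^{m_k}=1\}$ now gives the lower bound. □

Since $f$ is convex, nonnegative and $C^2$, we have near $0$

$$f(x)\le\|g(x)\|\,\|x\|,\qquad \|g(x)\|^2=O(f(x)),\qquad \|x\|=O\big(\|g(x)\|^{1/(q-1)}\big). \tag{2.1}$$

For a small *level* $\Delta>0$, put $\rho_k=\Delta^{1/m_k}$, so that $\rho_1\le\dots\le\rho_n$. We use the following conventions.

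- $w=O(\rho)$ means $w_k=O(\rho_k)$ for all $k$.
- A vector $v$ is *$m$-admissible* if $v=O(1)$ and $\Delta^{1/m}v=O(\rho)$.
- $a\approx b$ means $a-b=O(\Delta^\kappa)$ for some $\kappa>0$.

Constants may depend on $f$, $n$ and the constants in the hypotheses, but not on $\Delta$.

By Lemma 2.1, $f(x)=O(\Delta)$ is equivalent to $x=O(\rho)$ near $0$. This holds in particular for $\Delta=\|g(x)\|$. Moreover,

$$D^df(x)[w_1,\dots,w_d]=O(\Delta)\qquad\text{if }x,w_1,\dots,w_d=O(\rho),\quad 1\le d\le q+1. \tag{2.2}$$

To see this for $|\alpha|<q$, expand $\rho^\alpha\partial^\alpha f(x)$ at $0$ with remainder $O(\rho^\alpha\|x\|^{q-|\alpha|})=O(\Delta)$. Every other term is $O(\Delta)$ by Lemma 2.1. For $|\alpha|\ge q$, use $\rho^\alpha\le\Delta$.

In one variable, a minimizer of order $m$ is a simple root of $f^{(m-1)}$. Two values of $g$ suffice to estimate $f^{(m-1)}$ and $f^{(m)}$, provided the increment is much larger than the current error. Accordingly, a *probe* $(x,v,m)$ at level $\Delta$ takes $t=\Delta^{3/(4m)}$ and computes

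$$\tilde r=\frac{\big(g(x+tv)+g(x-tv)\big)\cdot v}{2(m-1)t^{m-2}},\qquad \tilde p=\frac{g(x+tv)-g(x-tv)}{2t^{m-1}}. \tag{2.3}$$

These quantities approximate

$$r(x,v)=\frac{D^{m-1}f(x)[v^{m-1}]}{(m-1)!},\qquad p(x,v)=\nabla_xr(x,v), \tag{2.4}$$

where $m$ is understood from the context.

**Lemma 2.2.** *Let $m\le q$ be even and $\omega=\Delta^{1/m}$. If $x,w=O(\rho)$ and $v$ is $m$-admissible, then*
$$r=O(\omega),\qquad p\cdot w=O(\omega),\qquad \tilde r-r=O(\omega^{3/2}),\qquad(\tilde p-p)\cdot w=O(\omega^{3/2}).$$

*Proof.* By (2.2), both $D^df(x)[v^d]$ and $D^{d+1}f(x)[v^d,w]$ are $O(\omega^{m-d})$. This gives the first two bounds.

Now expand $g(x\pm tv)$ in powers $t^d$, noting that $t^2=\omega^{3/2}$ and $(\omega/t)^2=\omega^{1/2}$. In $\tilde p\cdot w$ only odd $d$ survive. The term $d=m-1$ is $p\cdot w$, and each $d\le m-3$ contributes $O(\omega(\omega/t)^{m-1-d})$. The remainder contributes $O(t^2)$ if $m<q$, and $O(t\|w\|)=O(t\omega)$ if $m=q$.

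In $\tilde r$ only even $d$ survive. The term $d=m-2$ is $r$, each $d\le m-4$ contributes $O(\omega(\omega/t)^{m-2-d})$, and the remainder contributes $O(t^2)$. □

A probed direction $v_j$ with output $\tilde p_j$ defines the projection

$$\Pi_jw=w-\frac{\tilde p_j\cdot w}{\tilde p_j\cdot v_j}\,v_j. \tag{2.5}$$

If $\tilde p_k\cdot v_l=0$ for $k<l<j$, then $\Pi_{j-1}\cdots\Pi_1$ is the projection along $\operatorname{span}(v_1,\dots,v_{j-1})$ onto the common kernel of $\tilde p_1,\dots,\tilde p_{j-1}$.

**Start-up.** Put $x=x^{(0)}$ and $\Delta=\|g(x)\|$. In round $m=2,4,\dots$, go through the standard unit vectors $u$ that have not yet been accepted. If $j-1$ vectors have been accepted, form $w=\Pi_{j-1}\cdots\Pi_1u$ and probe $(x,w,m)$. Accept $u$ if $\tilde p\cdot w\ge1/|\ln\Delta|$, and in that case set $u_j=u$, $m_j=m$, $v_j=w$ and $\tilde p_j=\tilde p$. When all $n$ vectors are accepted, return the pairs $(u_j,m_j)$.

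**Lemma 2.3.** *There are an ordering $u_1,\dots,u_n$ of the unit vectors and an adapted basis $e_j\in u_j+\operatorname{span}(u_1,\dots,u_{j-1})$ such that $\bar p_j=p(0,e_j)$, taken with $m=m_j$, satisfies*
$$\bar p_j\cdot e_j>0,\qquad\bar p_j\cdot e_i=0\quad(i>j).$$
*For every $x^{(0)}\ne x^*$ sufficiently close to $x^*$, the start-up returns this ordering and the orders $m_j$, using $1+\sum_jm_j\le nM+1$ gradients.*

*Proof.* First consider an ideal run, in which $\tilde p$ is replaced by $p(0,w)$ and a candidate $w$ is accepted exactly when its order is $m$. Call the accepted candidates $e_j$. Let $\mathcal N$ be the common kernel of the $\bar p_j$ found so far. It is spanned by the projections of the unaccepted unit vectors.

We claim that $\mathcal N=V_m$ at the start of round $m$. This is clear for $m=2$. In round $m$, all candidates lie in $V_m$, and the rejected ones lie in $V_{m+2}$. An accepted $e_j$ has $\bar p_j\cdot e_j>0$. Also $\bar p_j$ vanishes on $V_{m+2}$ by Lemma 2.1, since $(m-1)/m+1/(m+2)<1$. Rejected candidates are therefore unchanged during the rest of the round, and at its end $\mathcal N=V_{m+2}$. This proves the claim and the first assertion.

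From now on, use the coordinates of this basis. Call $v_k$ *regular* if it is $m_k$-admissible, lies in $e_k+\operatorname{span}(e_1,\dots,e_{k-1})$, and satisfies $v_k\approx e_k$. If a regular $v_k$ is probed at $x=O(\rho)$, Lemma 2.2 gives $\tilde p_k\cdot v_k\approx\bar p_k\cdot e_k>0$, and the following holds.

**(∗)** Let $w$ be $m$-admissible with $m\ge m_k$, and let $w\approx\bar w$ for a fixed $\bar w$ with $\bar p_k\cdot\bar w=0$. Then $\Pi_kw$ is $m$-admissible and $\Pi_kw\approx\bar w$.

Indeed, $\tilde p_k\cdot w=O(\rho_k/\Delta^{1/m})$, and $\tilde p_k\cdot w=p(x,v_k)\cdot w+O(\rho_k^{1/2})\approx0$.

Suppose that the actual run has so far made the ideal decisions and that $v_1,\dots,v_{j-1}$ are regular. The ideal candidate $\bar w\in V_m$ differs from $u$ by an element of $\operatorname{span}(v_1,\dots,v_{j-1})$. Hence the actual candidate is $w=\Pi_{j-1}\cdots\Pi_1\bar w$. By (∗), it is $m$-admissible and $w\approx\bar w$.

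Lemma 2.2 now gives $\tilde p\cdot w\approx p(0,\bar w)\cdot\bar w$. The right side is positive if $\bar w$ has order $m$ and is zero otherwise. So the test makes the ideal decision for small $\Delta$, and an accepted vector is regular. Finally, $u_j$ is probed $m_j/2$ times, which gives the count. □

### 2.2. Method C: One difference matrix per iteration

In this subsection $f\in C^\infty$. In one variable, one can apply chord steps to $f^{(m-1)}$. Their residuals must be accurate, but their slope need not be, and it can be obtained from a single difference of $g$ at a displaced point. In $n$ variables, we apply this idea to blocks of coordinates.

Let $d_1<\dots<d_s$ be the distinct orders. Write $x=(z_1,\dots,z_s)$, where $z_\ell\in\mathbb R^{n_\ell}$ collects the standard coordinates along those $u_j$ with $m_j=d_\ell$. Fix an auxiliary vector $c=(c_1,\dots,c_s)$, split in the same way.

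By Lemma 2.3, $V_{d_\ell}$ is a graph over $(z_\ell,\dots,z_s)$. Let $J_\ell$ be the matrix that parametrizes this graph, and let $E_\ell$ consist of its first $n_\ell$ columns. Then $x=\sum_\ell E_\ell\xi_\ell$ defines adapted coordinates, and $z_\ell-\xi_\ell$ is a linear function of $\xi_{\ell+1},\dots,\xi_s$. Let $Q$ be the polynomial of Lemma 2.1 in these coordinates, and let $Q_\ell$ be its restriction to block $\ell$. Put
$$A_\ell=\nabla^2Q_\ell(c_\ell),\qquad A=(A_1,\dots,A_s).$$

**The difference matrices.** At the current point $x$, put
$$\Delta=\|g(x)\|,\qquad t_0=\Delta^{1/(q-1)},\qquad t_\ell=t_{\ell-1}^{1/(d_\ell-1)},\qquad\tilde J_1=\mathrm{Id}.$$
For $\ell=1,\dots,s$, let $\tilde E_\ell$ be the first $n_\ell$ columns of $\tilde J_\ell$. Take $a=x+t_\ell\tilde E_\ell c_\ell$, or $a=x$ if $d_\ell=2$. Let $Y_\ell$ have the columns $\big(g(a+t_{\ell-1}v)-g(a)\big)/t_{\ell-1}$, where $v$ runs through the columns of $\tilde E_\ell$. Define a square block $B_\ell$, a block $X_\ell$ and, for $\ell<s$, the next matrix by

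$$\begin{pmatrix}B_\ell\\X_\ell\end{pmatrix}=t_\ell^{2-d_\ell}\tilde J_\ell^{\,T}Y_\ell,\qquad \tilde J_{\ell+1}=\tilde J_\ell\begin{pmatrix}-(X_\ell B_\ell^{-1})^T\\ \mathrm{Id}\end{pmatrix}. \tag{2.6}$$

This takes at most $n+s+1$ gradients in total. Write $B=(B_1,\dots,B_s)$ and $\delta=t_s$. Then $\delta^\nu=\Delta$ for the integer $\nu=(q-1)\prod_\ell(d_\ell-1)$.

**Lemma 2.4.** *For almost every $c$, all $A_\ell$ are positive definite. For such $c$, we have $B=A+O(\delta)$ and $x=x^*+O(\delta)$.*

*Proof.* Let $\beta>0$ be the minimum of the form $Q_\ell$ on the unit sphere. The function $Q_\ell(z)-\beta\|z\|^{d_\ell}$ is nonnegative and vanishes at a unit vector, so $\nabla^2Q_\ell$ is positive definite at that vector. Thus $\det\nabla^2Q_\ell$ is a nonzero polynomial. Since $Q_\ell$ is convex, the first assertion follows.

By (2.1), $x=O(t_0)$, and $t_0\le\dots\le t_s$. Suppose that $\tilde J_\ell=J_\ell+O(t_{\ell-1})$, and write $d=d_\ell$ and $t=t_\ell$. Then $t_{\ell-1}=t^{d-1}$ and $a=tE_\ell c_\ell+O(t^{d-1})$. Hence
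$$\tilde J_\ell^{\,T}Y_\ell=J_\ell^TH(tE_\ell c_\ell)E_\ell+O(t^{d-1}).$$

Put $y=(z_{\ell+1},\dots,z_s)$ and write $\xi_\ell=z_\ell-Zy$. By Lemma 2.1, the Taylor expansion of $f(J_\ell(z_\ell,y))$ is $Q_\ell(z_\ell-Zy)$ plus terms of degree greater than $d$. Therefore
$$B_\ell=A_\ell+O(t),\qquad X_\ell=-Z^TA_\ell+O(t).$$
Inside $V_d$, the next subspace $V_{d_{\ell+1}}$ is given by $z_\ell=Zy$. So (2.6) gives $\tilde J_{\ell+1}=J_{\ell+1}+O(t_\ell)$, which completes the induction. □

Fix such a vector $c$ for the rest of this subsection.

**The reduced functions.** Put $f_1=f$. Given $f_\ell(z,y)$, with $z=z_\ell$ and $y=(z_{\ell+1},\dots,z_s)$, define

$$\psi_\ell=\frac{(c_\ell\cdot\nabla_z)^{d_\ell-2}f_\ell}{(d_\ell-2)!},\qquad G_\ell=\nabla_z\psi_\ell,\qquad f_{\ell+1}(y)=f_\ell(\phi_\ell(y),y), \tag{2.7}$$

where $z=\phi_\ell(y)$ solves $G_\ell(z,y)=0$. For $\ell=s$, the argument $y$ is empty.

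**Lemma 2.5.** *For every $\ell$, we have $\nabla f_\ell(0)=0$, $G_\ell(0)=0$ and $\partial_zG_\ell(0)=A_\ell$. In particular, the construction (2.7) is well defined and smooth near $0$.*

*Proof.* The construction is unchanged if the coordinates $z_\ell,\dots,z_s$ are replaced by $\xi_\ell,\dots,\xi_s$. Write $\zeta=(\xi_{\ell+1},\dots,\xi_s)$, $d=d_\ell$ and $F(\xi_\ell,\zeta)=Q(0,\dots,0,\xi_\ell,\zeta)$. We prove by induction that $f_\ell-F$ has only Taylor monomials of weight greater than one. Equivalently, $\lambda^{-1}f_\ell\circ\Lambda_\lambda\to F$ locally uniformly. For $\ell=1$ this is Lemma 2.1.

The part of $F$ of degree $d$ in $\xi_\ell$ is $Q_\ell(\xi_\ell)$. Let $F_1$ be the part of degree $d-1$. By convexity,
$$0\preceq\nabla_\zeta^2F(t\xi_\ell,\zeta)=t^{d-1}\nabla_\zeta^2F_1(\xi_\ell,\zeta)+O(|t|^{d-2})\qquad(t\to\pm\infty).$$
Since $d-1$ is odd, $F_1$ is affine in $\zeta$. Its monomials would then have weight less than one, so $F_1=0$.

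It follows that $G_\ell=A_\ell\xi_\ell$ plus terms of weight greater than $1/d$. This gives the assertions about $G_\ell$. Also $\nabla f_\ell(0)=0$, because $f_\ell$ has its minimum at $0$.

The solution of $G_\ell=0$ satisfies $\xi_\ell=O(\|G_\ell(0,\zeta)\|)$. At $\Lambda_\lambda\zeta$ it is therefore $o(\lambda^{1/d})$. Hence $\lambda^{-1}f_{\ell+1}(\Lambda_\lambda\zeta)\to F(0,\zeta)$, which completes the induction. □

The gradient of $f_{\ell+1}$ can be obtained with a Lagrange multiplier. Put

$$\Gamma(z,y,\mu)=\nabla f_\ell(z,y)+D(\nabla\psi_\ell)(z,y)[(\mu,0)], \tag{2.8}$$

and let $\Gamma_z,\Gamma_y$ be its two blocks. Let $\mu(y)$ solve $\Gamma_z(\phi_\ell(y),y,\mu)=0$. At the minimizer, $\mu=0$ and $\partial_\mu\Gamma_z=A_\ell$. The chain rule gives
$$\nabla f_{\ell+1}(y)=\Gamma_y(\phi_\ell(y),y,\mu(y)).$$

**A single fixed-point iteration.** Solving the equations above by nested loops would cost a high power of the desired order. We therefore merge them into one iteration.

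Call a map *elementary* if it is built from $g$, fixed affine maps and multiplication by the matrices $B_\ell^{-1}$ through finitely many of the following operations:

- pairing, $y\mapsto(\Psi_1(y),\Psi_2(y))$;
- composition;
- differentiation, which turns $\Psi$ into $(y,v)\mapsto D\Psi(y)v$.

Here $B$ is a parameter and is never differentiated. The *cost* of $g$ is one, and that of the other basic maps is zero. Costs add under pairing and composition and double under differentiation.

An elementary map can be evaluated locally with error $O(\varepsilon)$, for any small $\varepsilon$, using no more gradients than its cost. This follows by induction on the formula. For a derivative, use $(\Psi(y+\varepsilon v)-\Psi(y))/\varepsilon$ and evaluate $\Psi$ with tolerance $\varepsilon^2$.

**Lemma 2.6.** *There are elementary maps $S,T,R$ such that $w^*=S(x^*;A)$ satisfies*

$$T(w^*;B)=w^*\ \text{ for all }B\text{ near }A,\qquad\partial_wT(w^*;A)=0,\qquad R(w^*)=x^*. \tag{2.9}$$

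*Their formulas depend only on the pairs $(u_j,m_j)$ and on $c$. Their costs are bounded by a function of $M$ alone.*

*Proof.* No formula below contains $x^*$. Call a vector *available* if it is the value of an elementary map at $(x^*;A)$.

Call a smooth germ $\Psi$ at an available point $y^*$ *resolvable* if there are elementary maps $T,R$ and a smooth germ $w(y)$ such that $w^*=w(y^*)$ is available and
$$T(w(y),y;B)=w(y),\qquad R(w(y),y)=\Psi(y),\qquad\partial_wT(w^*,y^*;A)=0.$$
The first two identities must hold for all $(y,B)$ near $(y^*,A)$. It suffices that $(\partial_wT)^2=0$ at the base point, because $T$ may then be applied twice.

Affine maps and $g$ are resolvable with empty $w$. Resolvability is preserved by four operations.

(i) *Pairing.* Run the two iterations side by side.

(ii) *Composition.* For $\Psi_2\circ\Psi_1$, use
$$(w_1,w_2)\mapsto\big(T_1(w_1,y),\ T_2(w_2,R_1(w_1,y))\big),$$
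with output $R_2(w_2,R_1(w_1,y))$. Its Jacobian at the base point is strictly block triangular, so its square is zero.

(iii) *Differentiation at $(y^*,v^*)$, with $v^*$ available.* Use
$$(w,\dot w)\mapsto\big(T(w,y),\ DT(w,y)[\dot w,v]\big),$$
with output $DR(w,y)[\dot w,v]$. Differentiating the two identities shows that $(w(y),Dw(y)v)$ is a fixed point with output $D\Psi(y)v$. The Jacobian at the base point is again strictly block triangular. The base value $\dot w^*=DT(w^*,y^*;A)[0,v^*]$ is available.

(iv) *Implicit functions.* Let $G(z,y)$ be resolvable at $(z^*,y^*)$, with $G=0$ and $\partial_zG=A_\ell$ there. For the solution $z=\phi(y)$, use $(w,z)\mapsto(w',z')$ with output $z$, where
$$w'=T(w,z,y;B),\qquad z'=z-B_\ell^{-1}R(w',z,y).$$
The point $(w(\phi(y),y),\phi(y))$ is fixed for every $B$. At the base point, $\partial_wT=0$ and therefore $\partial_zT=\partial_zw$. Hence
$$dw'=\partial_zw\,dz,\qquad dz'=dz-A_\ell^{-1}\partial_zG\,dz=0.$$
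The Jacobian again has square zero.

Now suppose that $\nabla f_\ell$ is resolvable at $(z_\ell^*,\dots,z_s^*)$. By (i)–(iii), so are $\nabla\psi_\ell$, $G_\ell$ and $\Gamma$, the last at $\mu=0$. Lemma 2.5 and (iv) show that $\phi_\ell$ and then $\mu(y)$ are resolvable. Hence so is $\nabla f_{\ell+1}$.

By induction, all $\phi_\ell$ are resolvable. Since $z_s^*=\phi_s$, $z_{s-1}^*=\phi_{s-1}(z_s^*)$, and so on, the constant $x^*$ is resolvable as a germ with empty argument. This is (2.9).

The sequence of operations, and hence the cost, depends only on $d_1,\dots,d_s$. For given $M$ there are finitely many such lists. □

**Method C.** Fix an integer $K\ge2$ and run the start-up once. At $x^{(k)}$, compute $B$ by (2.6), put $N=\nu K-1$, and set

$$w_0=S(x^{(k)};B),\qquad w_{i+1}=T(w_i;B)\quad(0\le i<N),\qquad x^{(k+1)}=R(w_N). \tag{2.10}$$

Each map is evaluated by differences with tolerance $\varepsilon=\|g(x^{(k)})\|^K$.

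**Theorem 2.7.** *Suppose that (H) holds and $f\in C^\infty$ near $x^*$. For almost every $c\in\mathbb R^n$ and every integer $K\ge2$, there is a constant $C$ with the following property. If $x^{(0)}$ is sufficiently close to $x^*$, then Method C is well defined, converges to $x^*$, and satisfies*
$$\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^K.$$
*Each iteration uses at most $n+\gamma(M)K$ gradients, where $\gamma(M)$ depends only on $M$.*

*Proof.* The start-up is correct by Lemma 2.3. Lemma 2.4 gives $w_0-w^*=O(\delta)$. By (2.9) and the mean value theorem,
$$\|T(w;B)-w^*\|=O(\delta\|w-w^*\|)\qquad\text{whenever }w-w^*=O(\delta).$$
The evaluation errors are $O(\Delta^K)=O(\delta^{N+1})$. Induction gives $w_i-w^*=O(\delta^{i+1})$ for $i\le N$. Hence
$$x^{(k+1)}-x^*=O(\Delta^K)=O(\|x^{(k)}-x^*\|^K).$$
In a sufficiently small ball the error is therefore at least halved, which proves convergence.

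An iteration takes at most $n+s+1$ gradients for $B$, followed by $N+2=\nu K+1$ evaluations of $S$, $T$ or $R$. The numbers $s$ and $\nu$ and the costs of these maps are bounded in terms of $M$. □

The efficiency is thus at least $\ln K/(n+\gamma(M)K)$. If $n\ge4\gamma(M)$, the choice $K=4$ already exceeds the value $\ln2/(n+1)$ that [1] guarantees in the nonsingular case. For fixed $M$ and $K=\lceil n/\ln n\rceil$, the bound is $(1-o(1))\ln n/n$.

### 2.3. Method D: A cost independent of the order of growth

In this subsection only (H) is assumed, and coordinates refer to the basis of Lemma 2.3.

In one variable, Lemma 2.2 shows that the step $x^+=x-\tilde r/\tilde p$ reduces $f$ from $O(\Delta)$ to $O(\Delta^{3/2})$. In $n$ variables, the flat coordinates must be corrected before the steep ones, and the directions must be refreshed after each correction. Convexity allows each refresh to be confined to directions of comparable order.

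**A pass at level $\Delta$.** Given $x$, put $v_j=u_j$ for all $j$, $b=n$ and $W=\{1,\dots,n\}$. Repeat the following *stage*.

1. For $j\in W$ in increasing order, replace $v_j$ by $\Pi_{j-1}\cdots\Pi_{\min W}v_j$. Then probe $(x,v_j,m_j)$ to obtain $\tilde r_j$, $\tilde p_j$ and the new $\Pi_j$.
2. Replace $x$ by the point $x^+\in x+\operatorname{span}\{v_j:j\in W\}$ that solves
$$\tilde r_j+\tilde p_j\cdot(x^+-x)=0,\qquad j\in W. \tag{2.11}$$
This system is triangular, since $\tilde p_j\cdot v_i=0$ for $j<i$ in $W$.
3. If no $j$ has $m_j<m_b/2$, return $x$. Otherwise replace $b$ by the largest such $j$, and then put $W=\{j\le b:m_j>m_b/6\}$.

**Method D.** Run the start-up once. At $x^{(k)}$, put $\Delta=\|g(x^{(k)})\|$. Obtain $x^{(k+1)}$ by four successive passes, at the levels $\Delta$, $\Delta^{3/2}$, $\Delta^{9/4}$ and $\Delta^{27/8}$.

The analysis needs derivative bounds that are sharper than (2.2).

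**Lemma 2.8.** *Let $x=O(\rho)$, let $v$ be $m_j$-admissible, and take $m=m_j$ in (2.4). For all $i,k$,*

$$\frac{\partial(p\cdot e_i)}{\partial x_k}=O\Big(\frac{\rho_j}{\min(\rho_i,\rho_k)}\Big),\qquad\frac{\partial(p\cdot e_i)}{\partial v_k}=O\Big(\frac{\rho_j^2}{\rho_k}+\frac{\rho_j}{\rho_i}\Big),\qquad\frac{\partial r}{\partial v_k}=O\Big(\min\Big(1,\frac{\rho_j^2}{\rho_k}\Big)\Big). \tag{2.12}$$

*Here $v_k$ denotes the $k$th coordinate of $v$.*

*Proof.* All three derivatives are bounded, and the third estimate follows from (2.2). The first two are trivial if $\rho_i\le\rho_j$, so assume $m_i>m$. Then $m+2\le q$, and
$$h_{ik}(t):=\partial_i\partial_kf(x+tv)=\sum_{d<m}h_{ik}^{(d)}t^d+O(|t|^m).$$
The first two derivatives in (2.12) are $h_{ik}^{(m-1)}$ and $h_{ik}^{(m-2)}$.

The coefficients $h_{kk}^{(d)}$ are bounded, and they are $O(\rho_j^{m-d}/\rho_k^2)$ by (2.2). By convexity, $0\le h_{kk}(t)\le h_{kk}(t)+h_{kk}(-t)$, and the last expression has no odd terms. Hence, for small $\tau\ge\rho_j$ and $|t|\le\tau$,
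$$h_{kk}(t)=O\big(\tau^{m-2}\rho_j^2/\rho_k^2+\tau^m\big),\qquad h_{kk}(t)=O\big(\tau^{m-4}\rho_j^4/\rho_k^2+\tau^{m-2}\big).$$
We also have $h_{ik}^2\le h_{ii}h_{kk}$. Equivalence of norms on polynomials of degree less than $m$ gives
$$h_{ik}^{(d)}=O\Big(\tau^{-d}\Big(\max_{|t|\le\tau}|h_{ik}(t)|+\tau^m\Big)\Big).$$

For the first estimate we may assume $\rho_k>\rho_j$. Take $\tau=\rho_j/\min(\rho_i,\rho_k)$. Then $h_{ii}$, $h_{kk}$ and $h_{ik}$ are $O(\tau^m)$, so $h_{ik}^{(m-1)}=O(\tau)$.

For the second estimate take $\tau=\rho_j/\rho_i$. Then $h_{ii}=O(\tau^m)$, and the second bound on $h_{kk}$ gives $h_{ik}=O(\tau^{m-2}(\rho_j^2/\rho_k+\tau))$. Hence $h_{ik}^{(m-2)}=O(\rho_j^2/\rho_k+\tau)$. □

**Lemma 2.9.** *If $x=O(\rho)$ and $\Delta$ is small, a pass at level $\Delta$ is well defined and uses at most $8n$ gradients. It returns a point at which $f=O(\Delta^{3/2})$.*

*Proof.* The first stage uses $2n$ gradients. An index $j$ belongs to a later set $W$ only if $m_j\le m_b<6m_j$. Since $m_b$ falls by a factor greater than two at each stage, this happens at most three times. The count follows.

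We show that at the start of every stage
$$x=O(\rho),\qquad x_k=O(\rho_k^{3/2})\quad(k>b),$$
and that the stage establishes the second bound for all $k$ with $m_k\ge m_b/2$. There are at most $n$ stages, so the constants remain bounded, and Lemma 2.1 then gives the result.

*Basic bounds.* In the first stage, $v_j=\Pi_{j-1}\cdots\Pi_1e_j$, as in the proof of Lemma 2.3. By (∗), all $v_j$ are regular, and they remain regular in later stages. The pivots $\tilde p_j\cdot v_j$ are bounded away from zero.

Forward substitution in (2.11), together with Lemma 2.2, gives the coefficient of $v_j$ as $O(\rho_j)$. Thus $x^+=O(\rho)$. Also $x_k^+=x_k$ for $k>b$.

Fix a stage and put $\eta=\rho_b$. If $k\le b$ and $k\notin W$, then $\rho_k\le\eta^6$. Let $y$ be $x$ with its first $b$ coordinates replaced by zero. For $j\in W$, write
$$p_j=p(x,v_j),\qquad P_{jk}=p_j\cdot e_k.$$
Then $P_{jk}=O(\min(1,\rho_j/\rho_k))$. By Lemma 2.3, $(P_{jk})_{j,k\in W}$ tends to a nonsingular lower triangular matrix.

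We use the following consequence twice.

**(∗∗)** Let $P'$ be a leading principal submatrix of $(P_{jk})_{j,k\in W}$. Let $\theta_k>0$ be nondecreasing in $k$, with $P_{jk}\theta_k=O(\theta_j)$ for $j<k$. If $(P'z)_j=O(\theta_j)$ for all $j$, then $z_k=O(\theta_k)$ for all $k$.

Indeed, the matrix $(P'_{jk}\theta_k/\theta_j)$ is bounded and has the same determinant as $P'$. By Cramer's rule, its inverse is bounded.

*Refined bounds.* Let $v_{kj}$ be the $k$th coordinate of $v_j$ after step 1, and put
$$\theta_{kj}=\Big(\frac{\rho_k}{\rho_j}\Big)^{3/2}+\frac{\eta\rho_k+\eta^6}{\rho_j},\qquad\sigma_j=\rho_j^{3/2}+\eta^3.$$
Considering $\rho_j\ge\eta^2$ and $\rho_j\le\eta^2$ separately shows that $\eta\rho_j\le\sigma_j$. We prove by induction on $j\in W$ that

$$v_{kj}=O(\theta_{kj})\qquad(k\le j), \tag{2.13}$$
$$P_{ji}=O(\theta_{ji})\qquad(j\le i\le b), \tag{2.14}$$
$$r(x,v_j)+p_j\cdot(y-x)=O(\sigma_j). \tag{2.15}$$

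First assume (2.14) for all $j\in W$ with $j<i$, and prove (2.13) for $v_i$. The case $k=i$ is trivial. For $k\notin W$, admissibility gives $v_{ki}=O(\eta^6/\rho_i)$.

For $j\in W$ with $j<i$, we have $\tilde p_j\cdot v_i=0$. Lemma 2.2 gives $p_j\cdot v_i=O(\rho_j^{3/2}/\rho_i)=O(\theta_{ji})$. Moving the terms with $k=i$ and $k\notin W$ to the right, we obtain
$$\sum_{k\in W,\ k<i}P_{jk}v_{ki}=O(\theta_{ji}).$$
For $j<k<i$ we have $P_{jk}\theta_{ki}=O(\theta_{ji})$. To check this, multiply the first summand of $\theta_{ki}$ by (2.14) and the second by $P_{jk}=O(\rho_j/\rho_k)$. Now (∗∗) gives (2.13) for $v_i$.

Next assume (2.13) for $v_j$. Split $v_j=v'+v''$, assigning each coordinate according to which summand of $\theta_{kj}$ is larger. Then
$$v'_k=O\big((\rho_k/\rho_j)^{3/2}\big),\qquad v''_k=O\big((\eta\rho_k+\eta^6)/\rho_j\big),\qquad v''_k=O(\rho_k/\rho_j).$$
The segment from $v'$ to $v_j$ consists of $m_j$-admissible vectors. Moreover, $y$ and $v'$ satisfy the hypotheses of Lemma 2.2 at level $\Delta^{3/2}$. Hence
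$$r(y,v')=O(\rho_j^{3/2}),\qquad p(y,v')\cdot e_i=O\big((\rho_j/\rho_i)^{3/2}\big).$$

Let $j\le i\le b$. By (2.12), replacing $v'$ by $v_j$ changes $p\cdot e_i$ by
$$O\Big(\sum_{k\le j}|v''_k|\Big(\frac{\rho_j^2}{\rho_k}+\frac{\rho_j}{\rho_i}\Big)\Big)=O\Big(\rho_j+\frac{\eta\rho_j+\eta^6}{\rho_i}\Big).$$
Replacing $y$ by $x$ then changes it by
$$O\Big(\sum_{k\le b}\frac{\rho_k\rho_j}{\min(\rho_i,\rho_k)}\Big)=O\Big(\frac{\eta\rho_j}{\rho_i}\Big).$$
Since $\rho_i\le\eta$, these estimates prove (2.14).

The third bound in (2.12) gives
$$r(y,v_j)=O(\rho_j^{3/2}+\eta\rho_j+\eta^6/\rho_j).$$
We also have $r(y,v_j)=O(\rho_j)$, and $\min(\rho_j,\eta^6/\rho_j)\le\eta^3$. Thus $r(y,v_j)=O(\sigma_j)$.

By the first bound in (2.12), the left side of (2.15) differs from $r(y,v_j)$ by
$$O\Big(\sum_{i,k\le b}\frac{\rho_i\rho_k\rho_j}{\min(\rho_i,\rho_k)}\Big)=O(\eta\rho_j).$$
This proves (2.15) and completes the induction.

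*The new point.* Equations (2.11) and (2.15) and Lemma 2.2 give $p_j\cdot(x^+-y)=O(\sigma_j)$ for $j\in W$. The coordinates of $x^+-y$ outside $W$ are zero or $O(\eta^6)$. Therefore
$$\sum_{k\in W}P_{jk}x_k^+=O(\sigma_j),\qquad j\in W.$$
For $j<k$ in $W$, (2.14) and the boundedness of $P_{jk}$ give
$$P_{jk}\sigma_k=O(\rho_j^{3/2}+\eta\rho_j+\eta^3)=O(\sigma_j).$$
By (∗∗), $x_k^+=O(\sigma_k)$ for $k\in W$. If $m_k\ge m_b/2$, then $\eta^2\le\rho_k$, and so $x_k^+=O(\rho_k^{3/2})$. □

**Theorem 2.10.** *Suppose that (H) holds and $x^{(0)}$ is sufficiently close to $x^*$. Then Method D is well defined, uses at most $32n+1$ gradients per iteration, and satisfies*
$$\|g(x^{(k+1)})\|\le\|g(x^{(k)})\|^{5/2},\qquad f(x^{(k+1)})-f(x^*)\le\big(f(x^{(k)})-f(x^*)\big)^{5/2}.$$
*The iterates converge to $x^*$ with R-order at least $5/2$.*

*Proof.* Put $\Delta=\|g(x^{(k)})\|$. By (2.1), $f(x^{(k)})\le\Delta$. Four applications of Lemma 2.9 give the count and the estimate $f(x^{(k+1)})=O(\Delta^{81/16})$. Using $\|g\|^2=O(f)$ at both iterates, we obtain
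$$\|g(x^{(k+1)})\|=O(\Delta^{81/32}),\qquad f(x^{(k+1)})=O\big(f(x^{(k)})^{81/32}\big).$$
Since $81/32>5/2$, the constants are absorbed in a sufficiently small sublevel set, which the iterates do not leave. The last assertion follows from the growth inequality in (H). □

## 3. Some practical remarks

The following points concern the use of the two methods.

1. If $M=2$, Lemma 2.6 holds with $T(w;B)=w-B^{-1}g(w)$ and with $S$ and $R$ equal to the identity. Method C with $K=2$ is then a Steffensen iteration with $n+1$ gradients, and its proof needs only $f\in C^3$. The cost and order of [1] are thus recovered at nonsingular minimizers, with no assumption on the computed matrices.

2. The constant $\gamma(M)$ grows very quickly with $M$, and no attempt has been made to reduce it. Method C is of interest when $n$ is large compared with this constant. Otherwise Method D is preferable. If $m_n\le2m_1$, as for fourth-order growth, a pass has only one stage and Method D uses $8n+1$ gradients per iteration.

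3. The nested differences of Method C require very high precision. Method D is less demanding. In a pass at level $\Delta$, gradient errors of size $O(\Delta^2)$ change (2.3) by $O(\Delta)$, so Lemmas 2.2 and 2.9 remain valid.

4. Method D can be globalized when $f$ is also convex and differentiable on all of $\mathbb R^n$. Let a globally convergent method produce points $a_i\to x^*$. Start Method D at $a_i$, and move on to $a_{i+1}$ if an operation is undefined, if the start-up reaches a round $m>i$, or if the test $\|g(x^{(k+1)})\|\le\|g(x^{(k)})\|^{5/2}<1$ fails. By Theorem 2.10, only finitely many attempts are abandoned. In the last attempt the gradient norms tend to zero with order at least $5/2$.

## 4. Analytical examination

No numerical experiments are reported. Instead, we compare the methods on $f(x)=x^4/4$, where the formulas can be evaluated by hand. In this section, subscripts number the iterates.

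Start Method A at $x_0\ne0$ with $L_0=3x_0^2$. Put $\lambda_k=x_k^2/L_k$ and $\beta_k=3-3\lambda_k+\lambda_k^2$. Then (1.2) becomes
$$L_{k+1}=\beta_kx_k^2,\qquad x_{k+1}=\Big(1-\frac1{\beta_k}\Big)x_k,\qquad\lambda_{k+1}=\frac{(1-1/\beta_k)^2}{\beta_k}.$$
Since $\lambda_0=1/3$, induction gives $0<\lambda_k\le1/3$ and $2<\beta_k<3$. Hence $1/2<x_{k+1}/x_k<2/3$ for all $k$, and convergence is only linear.

For Method C with $c=1$, we have $G_1(z)=3z$ and $B=3+O(|x|^{2/3})$ at the current point $x$. Each exact chord step multiplies the error by $1-3/B=O(|x|^{2/3})$.

A pass of Method D uses $t=\Delta^{3/16}$ and gives
$$x^+=\frac{8x^3}{3t^2+9x^2}.$$
For $x=\Delta^{1/4}$, this is asymptotic to $\frac83\Delta^{3/8}$. The exponent $3/2$ in Lemma 2.9 is therefore attained.

Table 1 summarizes the general guarantees.

**Table 1.** Local guarantees. The one-time start-up of Methods C and D is not included.

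| Method | Assumptions | Gradients per iteration | Q-order |
|---|---|---|---|
| A [1] | $C^3$, $H(x^*)$ nonsingular, $L_k^{-1}$ bounded | $n+1$ | $2$ in distance |
| C | (H), $C^\infty$, almost every $c$ | at most $n+\gamma(M)K$ | any $K\ge2$ in distance |
| D | (H) | at most $32n+1$ | $5/2$ in values and gradient norms |

## 5. Conclusion

For convex functions with growth of finite order, a nonsingular Hessian is not needed for rapid local convergence with a number of gradients linear in $n$. For $C^\infty$ functions and almost every auxiliary vector, Method C attains any prescribed order with one difference matrix and a dimension-free number of further gradients. For fixed $M$, its efficiency asymptotically matches that of the classical methods for nonsingular problems. Method D attains order $5/2$ in function values and gradient norms with at most $32n+1$ gradients per iteration, independently of the degeneracy.

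No lower bounds have been proved here. It remains to determine the smallest possible growth of $\gamma(M)$ and to study both methods in finite precision.
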